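# A SHORT CONVERGENCE PROOF FOR THE INERTIAL IMPLICIT PROJECTION METHOD FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

***Abstract*** **–** We give a short proof of the convergence theorem of Rather, Ahmad and Namgyal for quasi-variational inequalities in real Hilbert spaces. The operator is $\xi$-strongly monotone and $\tau$-Lipschitz, and the projection onto the feasible set is $\mathcal N$-Lipschitz in the state. The relaxation parameters have divergent sum and the inertial displacements are summable. For a stepsize $\rho$, put $q^2=1-2\rho\xi+\rho^2\tau^2$. The theorem is false with its stepsize condition as printed; the condition its proof invokes is $\mathcal N+q^2<1$. We obtain existence, uniqueness and strong convergence under the weaker condition $\mathcal N^2+q^2<1$, all from one inequality for projections. The proof quotes only the characterization of the metric projection and Banach's fixed point theorem.

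*Keywords – Quasi-Variational Inequality; Metric Projection; Inertial Methods; Strong Monotonicity; Strong Convergence.*

## 1. INTRODUCTION

A quasi-variational inequality (QVI) is a variational inequality for an operator $M$ whose feasible set $N(s)$ depends on the unknown $s$. Such problems occur in impulse control, mechanics and generalized Nash games. We work in the usual setting, recalled in Section 2: $M$ is $\xi$-strongly monotone and $\tau$-Lipschitz, and each map $x\mapsto P_{N(x)}(z)$ is $\mathcal N$-Lipschitz. For a stepsize $\rho>0$ we write

$$q=\sqrt{1-2\rho\xi+\rho^2\tau^2}.$$

Noor and Oettli [5] proved unique solvability when $\mathcal N+\sqrt{1-\xi^2/\tau^2}<1$. Nesterov and Scrimali [4] relaxed this to $\mathcal N<\xi/\tau$ by means of a map that solves a whole variational inequality at each step. Wachsmuth [8] showed that their bound is sharp.

Mijajlović, Jaćimović and Noor [3] studied the relaxed projection method

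$$s^{m+1}=(1-\delta_m)s^m+\delta_mP_{N(s^m)}\big(s^m-\rho M(s^m)\big).$$

Shehu, Gibali and Sagratella [7] made it inertial, in the spirit of Alvarez and Attouch [1], by replacing $s^m$ on the right with

$$t^m=s^m+\Theta_m(s^m-s^{m-1}).$$

The standard analysis of these methods uses the triangle inequality to separate the motion of the set from that of the projected point. It requires

$$\mathcal N+q<1; \tag{1.1}$$

see, for example, [9, (17)–(20)].

Rather, Ahmad and Namgyal [6] take the forward step from the midpoint of $s^m$ and $t^m$. Their main result, [6, Theorem (3.1)], asserts strong convergence. Its printed stepsize condition needs correction (Remark (4.2)). Their proof uses that condition only to assert that a constant, there called $\omega=\mathcal N+2\beta$, is less than one. In our notation this is

$$\mathcal N+q^2<1, \tag{1.2}$$

which we take as the hypothesis of their theorem. The argument in [6] follows the pattern of [7], with an existence lemma, a fixed point lemma, a chain of seven estimates and a lemma on recursive sequences. It arrives at (1.2) by dropping a square in [6, (3.5)–(3.8)]. With the square restored, it covers only (1.1).

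We prove the theorem under the condition

$$\mathcal N^2+q^2<1. \tag{1.3}$$

Clearly (1.1) implies (1.2), and (1.2) implies (1.3). The proof rests on two observations. First, the motions of the set and of the point add in squares (Lemma (2.1)). Second, $s^m$, $t^m$ and their midpoint lie in one ball about the solution, so they need no separate estimates. A single contraction inequality then gives both the solution and the convergence, and none of the lemmas listed in [6] is invoked.

The proof of Lemma (2.1) sends a test point to infinity along a normal ray. We recall this device from the existence proof of Nesterov and Scrimali [4]. Our addition is to apply it to projections of two different points and complete the square. We know of no earlier statement of the resulting inequality, or of convergence of the method under (1.3).

Section 2 contains the projection inequality and Section 3 recalls the algorithm. Section 4 proves the theorem, Section 5 deduces a complexity bound, and Section 6 concludes.

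## 2. Preliminaries

Let $\mathcal G\ne\{0\}$ be a real Hilbert space, let $M:\mathcal G\to\mathcal G$, and let $N:\mathcal G\to2^{\mathcal G}$ have nonempty closed convex values. The QVI asks for $s\in N(s)$ such that

$$\langle M(s),t-s\rangle\ge0\quad\text{for all }t\in N(s). \tag{2.1}$$

**Definition (2.1).** For $\xi,\tau>0$, the operator $M$ is *$\xi$-strongly monotone* and *$\tau$-Lipschitz* if, respectively,

$$\langle M(x)-M(y),x-y\rangle\ge\xi\|x-y\|^2,\qquad \|M(x)-M(y)\|\le\tau\|x-y\|$$

for all $x,y\in\mathcal G$. Together these force $\xi\le\tau$, so $q$ is real.

The metric projection onto a nonempty closed convex set $A$ is characterized as follows [2]:

$$a=P_A(u)\iff a\in A\ \text{ and }\ \langle u-a,a-y\rangle\ge0\ \text{ for all }y\in A. \tag{2.2}$$

Our assumption on $N$ is the same as in [6]: for some $\mathcal N\ge0$,

$$\|P_{N(x)}(z)-P_{N(y)}(z)\|\le\mathcal N\|x-y\|\quad\text{for all }x,y,z\in\mathcal G. \tag{2.3}$$

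**Lemma (2.1).** *Let $A,B\subseteq\mathcal G$ be nonempty closed convex sets with $\|P_A(z)-P_B(z)\|\le d$ for all $z\in\mathcal G$. Then*

$$\|P_A(u)-P_B(v)\|^2\le\|u-v\|^2+d^2\quad\text{for all }u,v\in\mathcal G.$$

*Proof.* Put $a=P_A(u)$, $b=P_B(v)$ and $w=(u-a)-(v-b)$. For $\lambda>0$ let $z=a+\lambda(u-a)$ and $p=P_B(z)$. By (2.2), $P_A(z)=a$, so $\|a-p\|\le d$.

Again by (2.2), $\lambda^{-1}\langle z-p,p-b\rangle\ge0$ and $\langle v-b,b-p\rangle\ge0$. Their sum is $\langle w+\lambda^{-1}(a-p),\,p-b\rangle\ge0$. Hence

$$\langle w,a-b\rangle=\langle w,a-p\rangle+\langle w,p-b\rangle\ge-d\|w\|-\lambda^{-1}d\,(d+\|a-b\|).$$

Letting $\lambda\to\infty$ gives $\langle w,a-b\rangle\ge-d\|w\|$. Since $u-v=(a-b)+w$,

$$\|u-v\|^2+d^2\ge\|a-b\|^2+(\|w\|-d)^2\ge\|a-b\|^2.\qquad\blacksquare$$

## 3. Iterative Algorithm

**Algorithm (3.1)** [6]. Fix $\rho>0$, $\eta\ge3$, $\delta_m\in(0,1]$, $\epsilon_m>0$ and $s^0,s^1\in\mathcal G$. For $m\ge1$, choose $\Theta_m$ with

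$$0\le\Theta_m\le\frac{m-1}{m+\eta-1},\qquad\Theta_m\|s^m-s^{m-1}\|\le\epsilon_m, \tag{3.1}$$

and set

$$\begin{aligned}
t^m&=s^m+\Theta_m(s^m-s^{m-1}),\\
s^{m+1}&=(1-\delta_m)t^m+\delta_mP_{N(t^m)}\left[\frac{s^m+t^m}{2}-\rho M\Big(\frac{s^m+t^m}{2}\Big)\right].
\end{aligned} \tag{3.2}$$

Rule (3.1) restates [6, (3.2)] without a case distinction. The set $N(t^m)$ is printed as $k(t^m)$ in the algorithm of [6], and as $N(t^m)$ in the proof there.

## 4. Main Result

**Theorem (4.1).** *Let $M$ be $\xi$-strongly monotone and $\tau$-Lipschitz. Let $N$ have nonempty closed convex values and satisfy (2.3). Suppose that $\rho>0$ and $\kappa:=\sqrt{\mathcal N^2+q^2}<1$, or equivalently that*

$$\mathcal N<\frac\xi\tau\quad\text{and}\quad\Big|\rho-\frac{\xi}{\tau^2}\Big|<\frac{\sqrt{\xi^2-\tau^2\mathcal N^2}}{\tau^2}. \tag{4.1}$$

*Then the QVI (2.1) has exactly one solution $s$. If $\sum\delta_m=\infty$ and $\sum\epsilon_m<\infty$, every sequence $\{s^m\}$ generated by Algorithm (3.1) converges strongly to $s$.*

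*Proof.* Put $F=I-\rho M$. Expanding $\|F(y)-F(z)\|^2$ and using Definition (2.1) shows that $F$ is $q$-Lipschitz. Lemma (2.1), with $d=\mathcal N\|x-z\|$, therefore gives

$$\|P_{N(x)}F(y)-P_{N(z)}F(z)\|\le\kappa\max\{\|x-z\|,\|y-z\|\}\quad\text{for all }x,y,z\in\mathcal G. \tag{4.2}$$

Taking $y=x$ shows that $x\mapsto P_{N(x)}F(x)$ is a contraction of $\mathcal G$. By Banach's theorem it has exactly one fixed point $s$. By (2.2), its fixed points are precisely the solutions of (2.1).

Let $e_m=\|s^m-s\|$. Since $\|t^m-s^m\|\le\epsilon_m$, the closed ball of radius $e_m+\epsilon_m$ about $s$ contains $s^m$, $t^m$ and their midpoint. By (4.2) with $z=s$, the projection in (3.2) lies within $\kappa(e_m+\epsilon_m)$ of $s$. Thus

$$e_{m+1}\le\big(1-(1-\kappa)\delta_m\big)(e_m+\epsilon_m). \tag{4.3}$$

The first factor lies in $[0,1]$ and is at most $\exp(-(1-\kappa)\delta_m)$. Iterating from any $k$ with $1\le k\le m$ yields

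$$e_{m+1}\le e_k\exp\Big(-(1-\kappa)\sum_{j=k}^m\delta_j\Big)+\sum_{j=k}^\infty\epsilon_j.$$

Let $m\to\infty$ and then $k\to\infty$ to obtain $e_m\to0$. $\blacksquare$

**Remark (4.1).** In the range (1.1) covered by the standard analysis, even Lemma (2.1) can be omitted. The triangle inequality, (2.3) and the nonexpansiveness of projections give (4.2) with $\mathcal N+q$ in place of $\kappa$, and the rest is unchanged. The lemma is needed only to reach (1.2) and (1.3). For $\xi=\tau=1$ and $\rho=1/2$, the three conditions allow $\mathcal N<1/2$, $\mathcal N<3/4$ and $\mathcal N<\sqrt3/2$, respectively.

The proof uses (3.1) only through $\|t^m-s^m\|\le\epsilon_m$. It therefore also covers the variant with a constant bound on $\Theta_m$ in [6, Remark (3.1)].

**Remark (4.2).** The stepsize condition printed in [6, (3.3)] is the one on the left below, while (1.2) is equivalent to the one on the right:

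$$\Big|\rho-\frac\xi\tau\Big|<\frac{\sqrt{\xi^2-\rho^2\mathcal N}}{\tau^2},\qquad\qquad\Big|\rho-\frac\xi{\tau^2}\Big|<\frac{\sqrt{\xi^2-\tau^2\mathcal N}}{\tau^2}.$$

They differ in the centre and in the radicand. Two examples in $\mathcal G=\mathbb R$ show that the printed statement is false, and that neither correction suffices alone.

(i) Take $N(x)=\mathbb R$, $\mathcal N=0$, $M(x)=\tau x$, $\xi=\tau>2$, $\rho=\delta_m=1$ and $\Theta_m=0$. The printed condition reads $0<1/\tau$, with either radicand. Yet $s^{m+1}=(1-\tau)s^m$ diverges whenever $s^1\ne0$. The statement in [6] also reuses the letters $\tau$ and $\eta$ for $1-\delta_m+\delta_m\mathcal N+\delta_mq^2/2$ and $\mathcal N+q^2$. Even if these are read as constraints, $\tau=2+\sqrt3$ and $\eta=2\tau$ satisfy them.

(ii) Take $N(x)=\{x+1\}$, $M(x)=x$, $\xi=\tau=\mathcal N=1$ and $\rho=1/2$. The printed condition reads $1/2<\sqrt3/2$, with either centre. Yet no $x$ belongs to $N(x)$, so there is no solution.

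**Remark (4.3).** The stepsize $\rho=\xi/\tau^2$ satisfies (4.1) whenever $\mathcal N<\xi/\tau$. This range of $\mathcal N$ cannot be enlarged. For any $0<\xi<\tau$, Wachsmuth [8, Theorem 3.6] gives a QVI in $\mathbb R^2$ with $\mathcal N=\xi/\tau$ that is not uniquely solvable. Example (ii), with $M$ rescaled, does the same for $\xi=\tau$.

## 5. Complexity bound of the algorithm

**Theorem (5.1).** *Let $M$, $N$, $\rho$, $\kappa$ and $s$ be as in Theorem (4.1). Run Algorithm (3.1) with constant $\delta_m=\delta$ and $\epsilon_m=\epsilon$, and put $\alpha=(1-\kappa)\delta$. Then, for $m\ge1$,*

$$\|s^{m+1}-s\|\le(1-\alpha)^m\|s^1-s\|+\frac{1-\alpha}{\alpha}\,\epsilon. \tag{5.1}$$

*In particular, $\|s^{m+1}-s\|\le\epsilon/\alpha$ once $m\ge\alpha^{-1}\log(1+\|s^1-s\|/\epsilon)$.*

*Proof.* The derivation of (4.3) did not use summability, so $e_{m+1}\le(1-\alpha)(e_m+\epsilon)$. Iterating and summing the geometric series gives (5.1). For the stated $m$, the first term on the right is at most $e_1\exp(-\alpha m)\le\epsilon$. $\blacksquare$

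These constants differ from those of [6, Theorem (4.1)], whose proof has $\mathcal N+q^2$ in place of $\kappa$ in the one-step estimate. That estimate fails in general. For $M(x)=x$, $N(x)=\mathbb R$, $\mathcal N=0$, $\xi=\tau=\delta=1$, $\rho=1/2$ and $\Theta_m=0$, each step multiplies the error by exactly $\kappa=1/2$, whereas $\mathcal N+q^2=1/4$.

## 6. CONCLUSION

For a strongly monotone Lipschitz operator and feasible sets satisfying (2.3), the projected forward step is a contraction whenever $\mathcal N^2+q^2<1$. Inequality (4.2) then yields unique solvability and, when $\sum\delta_m=\infty$ and $\sum\epsilon_m<\infty$, strong convergence of the inertial implicit projection method. This proves the main theorem of [6] with its stepsize condition corrected. With a suitable stepsize, the result holds on the whole range $\mathcal N<\xi/\tau$.
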